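# Optimal Kernel Density Estimation using Black-Box Approximate Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Density Estimation (KDE) asks for the average kernel value between a query and the points of a dataset. The DEANN algorithm of Karppa, Aumüller, and Pagh obtains an unbiased estimate from an arbitrary Approximate Nearest Neighbor (ANN) subroutine. Its proven gain over random sampling, however, requires exact neighbors that carry most of the density. We remove both requirements and keep unbiasedness for arbitrary subroutines. Consider the kernel $\exp(-r^p)$ in a general metric space, densities at least $\tau$, relative error $\varepsilon$, and a $c$-approximate subroutine with fixed $c>1$. We show that the optimal number of retrieved points and distance evaluations is
$$\Theta\left(\varepsilon^{-1}\tau^{-(1-c^{-p})}+\varepsilon^{-2}\tau^{-(1-\min\{c,3\}^{-p})}\right).$$
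We also determine the optimum for exact subroutines, closing a $\log\log$ gap left by Zharkov et al. (2026).

## 1 Introduction

For a dataset $X$ in a metric space with distance $D$, and a decreasing *kernel* $K:[0,\infty)\to[0,1]$, the *kernel density estimate* at a query $y$ is
$$\mathrm{KDE}_X(y)=\frac1{|X|}\sum_{x\in X}K(D(x,y)).$$
We absorb the bandwidth into the metric. The main examples have the form $K(r)=\exp(-r^p)$: the Gaussian kernel has $p=2$, and the exponential and Laplacian kernels have $p=1$.

If the density is at least $\tau$, Random Sampling (RS) reaches relative error $\varepsilon$ with $O(\varepsilon^{-2}\tau^{-1})$ samples. DEANN (Karppa et al., 2021) first retrieves $k$ neighbors from a black-box ANN index and samples only the other points. Its authors prove that the result is unbiased whatever the index returns. They also prove that $O(\delta\varepsilon^{-2}\tau^{-1})$ samples suffice if the $k$ exact nearest neighbors are retrieved and carry a $1-\delta$ fraction of the density (their Corollary 4 and Lemma 7). This leaves open how much a subroutine that is only approximate can help on arbitrary data.

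### 1.1 Our contribution

We obtain the following results.

(i) We give an estimator for general metrics and decreasing kernels that is unbiased for every ANN subroutine. For $c$-approximate subroutines we bound its variance and its cost on each query, with no domination assumption (Theorem 7).

(ii) Under the domination assumption of DEANN, we reduce its sample term by the factor $(\delta\mu)^{c^{-p}}$, where $\mu$ is the density, up to an additive logarithm (Corollary 8).

(iii) We prove a lower bound matching (i), valid even with unlimited preprocessing and an index on every subset of the data (Theorem 9).

For $K(r)=\exp(-r^p)$ and fixed $c$ and $p$, the optimal costs are as follows.

| Subroutine | Retrieved points plus distance evaluations |
|---|---|
| $c=1$ | $\Theta\big(\varepsilon^{-2}+\log(1/\tau)/\log(2+\varepsilon^2\log(1/\tau))\big)$ |
| $1<c\le3$ | $\Theta\big(\varepsilon^{-2}\tau^{-(1-c^{-p})}\big)$ |
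| $3<c\le\infty$ | $\Theta\big(\varepsilon^{-1}\tau^{-(1-c^{-p})}+\varepsilon^{-2}\tau^{-(1-3^{-p})}\big)$ |

The case $c=\infty$ needs no subroutine. For example, the exponential kernel can be estimated in every metric space with $O(\varepsilon^{-1}\tau^{-1}+\varepsilon^{-2}\tau^{-2/3})$ distance evaluations.

Three ideas give the upper bound. First, we repeat the split into retrieved and sampled points along a chain of nested samples. The estimate is then a martingale for any subroutine. Second, one retrieved point can show that a whole run of samples need not be searched, which saves the $\log\log$ factor. Third, a good neighbor of the query can replace the subroutine, since ordering the data by distance from that neighbor is 3-approximate for all points farther out. Finding such a neighbor has cost linear in $1/\varepsilon$.

Section 3 presents the algorithm and the bounds. Section 4 derives running times and an application to attention.

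**Limitations.** Optimality refers to black-box access in general metric spaces. We do not improve the exponents of data structures designed for Euclidean space. The variance bound needs $c$ as an input. For $c>3$, the optimal cost uses a table of size $O(\varepsilon^{-3}\tau^{-2})$; without the table, the second row's upper bound holds for all $c$. We report no experiments.

### 1.2 Related work

**Kernel density estimation.** Charikar and Siminelakis (2017) introduced hashing-based estimators. Charikar et al. (2020) combined geometric sampling rates with hashing, reaching the exponents $0.173$ and $0.1$ in $1/\tau$ for the Euclidean Gaussian and exponential kernels. Gorodissky and Wagner (2026) treat exponential kernels in $\ell_q$ for $1<q\le2$. These methods need hash families for the underlying space.

**Estimation from nearest neighbor search.** With exact search, Mussmann et al. (2017) retrieve $O(\sqrt n/\varepsilon)$ of the $n$ points, and Mussmann et al. (2026) retrieve $O(\varepsilon^{-2}\log n)$. We quote both bounds from the work closest to ours, that of Zharkov et al. (2026). For attention, they prove an upper bound of $O(\varepsilon^{-2}+\log n)$ and a lower bound of $\Omega(\varepsilon^{-2}+\log n/\log\log n)$. They avoid the logarithm by adding a coordinate to the data, which a general metric space does not allow. Their theorems assume exact search, and they pose approximate search as an open problem.

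Backurs et al. (2018) use approximate search as a black box for kernels with polynomial tails of degree $t$. Charikar et al. (2020) state the cost as $\tilde O(c^{5t})$ calls. For $K(r)=1/(1+r^t)$ our cost is $O(c^t/\varepsilon+\min\{c,3\}^t/\varepsilon^2+\log n)$.

We borrow several ideas. Repeated halving with separate treatment of heavy elements is the recursive sketching of Braverman and Ostrovsky (2013). Related estimators for distance-decaying sums appear in Cohen (2014). Zharkov et al. (2026) double the request size within each sampling class, as we do. Cohen et al. (2014) combine sampling with a pivot to estimate closeness centrality.

## 2 Preliminaries

Logarithms are binary. Let $n=|X|$ and $\operatorname{avg}f=\frac1n\sum_{x\in X}f(x)$. The query $y$ is independent of our random choices, and $r_x=D(x,y)$. The kernel is continuous and nonincreasing, with $K(0)=1$ and limit $0$. Throughout, $\varepsilon,\tau\in(0,1)$.

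**Definition 1.** For $a\in[1,\infty]$, let
$$\mu_a=\frac1n\sum_{x\in X}K(r_x/a),\qquad \kappa_a=\max\left\{\frac{K(r/a)}{K(r)}:K(r)\ge\tau\right\}.$$

Thus $\mu=\mu_1$ is the KDE, and $\mu_a$ is the KDE at $a$ times the bandwidth. For $K(r)=\exp(-r^p)$ we have $\kappa_a=\tau^{-(1-a^{-p})}$. For $K(r)=1/(1+r^t)$ we have $\kappa_a\le a^t$.

**Definition 2.** An *oracle* builds indices on subsets $S\subseteq X$ during preprocessing. A call $\mathrm{ANN}_S(y,k)$ returns $\min\{k,|S|\}$ distinct points of $S$ with their distances to $y$. The answer depends only on $S$, $y$, $k$, and the private random bits of that index. The oracle is *$c$-approximate* if $r_x/c\le r_{x'}$ whenever $x$ is returned and $x'\in S$ is not. A call *costs* $k$, and evaluating a distance to $y$ costs $1$.

Every oracle is $\infty$-approximate. For $k=1$ this is the usual notion of $c$-ANN, and Section 4 builds general $k$ from that case.

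**Lemma 3.** If $\mu\ge\tau$, then $\mu_a\le2\kappa_a\mu$.

*Proof.* Choose $r_0$ with $K(r_0)=\tau$. For $r\le r_0$ we have $K(r/a)\le\kappa_aK(r)$. For $r>r_0$ we have $K(r/a)\le K(r_0/a)\le\kappa_a\tau$. Hence $\mu_a\le\kappa_a(\mu+\tau)$. ∎

For a parameter $L\ge1$, we express costs through
$$\Phi(t)=\inf_{b\ge1}\big(2^b(1+t)+L/b\big).$$
This function is concave and nondecreasing, and $\Phi(at)\le a\Phi(t)$ for $a\ge1$. Taking $b=1$ and $b=\frac12\log(4+L/t)$ gives, respectively,
$$\Phi(t)\le2+2t+L,\qquad \Phi(t)=O\left(t+\frac{L}{\log(2+L/t)}\right)\ \text{ for }t\ge1.\tag{1}$$

## 3 Algorithmic approach and theoretical foundations

### 3.1 Decomposing the KDE over nested samples

A *cascade of size* $s_0\in\{1,\dots,n\}$ consists of random sets $X_0\supseteq\dots\supseteq X_H$, with an index on each. Here $H$ is the least power of two with $H\ge\log(2s_0)$. Each point of $X$ enters $X_0$ independently with probability $s_0/n$. Each point of $X_j$ enters $X_{j+1}$ independently with probability $1/2$. So $X_j$ has expected size $s_j=s_02^{-j}$, and $s_H\le1/2$.

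Let $w:X\to[0,1]$ be weights, and let $u:X\to[0,\infty)$ be a function that we can evaluate on returned points. The oracle *respects* $(w,u)$ if $w(x')\le u(x)$ whenever a call returns $x$ and omits a point $x'$ of its index. A $c$-approximate oracle respects
$$w(x)=K(r_x),\qquad u(x)=K(r_x/c).\tag{2}$$

**Algorithm 1: Querying a cascade.**

*Input:* the query $y$, the function $u$, and a parameter $m>0$.

1. Run Search$(0,H)$, where Search$(j,\ell)$ handles the levels $j,\dots,j+\ell-1$ as follows.
   - If $\ell>1$, call $\mathrm{ANN}_{X_j}(y,1)$. If it returns a point $x$ with $u(x)>s_{j+\ell-1}/m$, run Search$(j,\ell/2)$ and Search$(j+\ell/2,\ell/2)$.
   - If $\ell=1$, call $\mathrm{ANN}_{X_j}(y,k)$ for $k=1,2,4,\dots$ until the answer equals $X_j$ or contains a point $x$ with $u(x)\le s_j/m$.
2. Evaluate all points of $X_H$, and regard them as returned at level $H$.
3. Let $J(x)$ be the least level at which $x$ was returned, or $\infty$ if there is none. For a function $f$ on $X$, the estimate of $\operatorname{avg}f$ is
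$$Z(f)=\sum_{x:J(x)<\infty}\frac{f(x)}{s_{J(x)}}.$$

This has the variance bound of $m$ uniform samples, up to a constant, at a cost of about $m\operatorname{avg}u$.

**Lemma 4.** Let $w,u,f,m$ be fixed independently of the cascade, and let $L\ge\log(2s_0)$.

(a) For every oracle, $\mathrm E[Z(f)]=\operatorname{avg}f$.

(b) Suppose that the oracle respects $(w,u)$, that $|f|\le w$, and that $s_0\ge\min\{m,n\}$. Then $\mathrm E|Z(f)-\operatorname{avg}f|^2\le3\operatorname{avg}|f|/m$. Here $f$ may take values in a Euclidean space.

(c) For every oracle, the expected cost is $O(\Phi(\Lambda))$, where
$$\Lambda=\sum_{x\in X}\min\{1,mu(x)/n\}\le m\operatorname{avg}u.$$
For a fixed cascade, the set of calls can only grow as $m$ increases.

*Proof.* See Appendix A. ∎

### 3.2 Algorithmic approach

Let $w,u$ be as in (2), and set
$$N'=\min\{n,\lceil2/(\varepsilon\tau)\rceil\},\qquad N=\min\{n,\lceil2/(\varepsilon^2\tau)\rceil\},\qquad L=\log(2N).$$
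Each step below has its own cascades. All of them are built independently during preprocessing. We also fix an arbitrary point $x_0\in X$.

**Algorithm 2: Estimating the KDE.**

1. *Scale.* For $m=1,2,4,\dots$, query five cascades of size $N'$ with parameter $m$, reusing earlier answers. Stop when the median of the five values $Z(w)$ is at least $1/m$, or when $m\ge1/\tau$. Let $\hat m<2/\tau$ be the last value of $m$.
2. *Case $c\le3$.* If $c\le3$, query a cascade of size $N$ with parameter $\hat m/\varepsilon^2$, and return $Z(w)$.
3. *Pivot.* Query two cascades of size $N'$ with parameter $\hat m/\varepsilon$. Let $a$ be the point closest to $y$ among $x_0$ and the points they return. Put $w_{\rm near}(x)=w(x)\mathbf 1[r_x<r_a]$ and $w_{\rm far}=w-w_{\rm near}$.
4. *Near points.* Query a cascade of size $N'$ with parameter $\hat m/\varepsilon$. Let $Z_1=Z(w_{\rm near})$.
5. *Far points.* Query a cascade of size $N$ with parameter $\hat m/\varepsilon^2$, using $u_3(x)=K(r_x/3)$ in place of $u$. Answer each request for $k$ points of $X_j$ with the $k$ points closest to $a$, and evaluate their distances to $y$. Let $Z_2=Z(w_{\rm far})$.
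6. Return $Z_1+Z_2$.

For Step 5 we store each level of its cascade sorted by distance from each possible pivot, with ties broken in a fixed order. The expected number of possible pivots is at most $2N'+1$, so this table has expected size $O(NN')$.

The first step finds the scale $1/\mu$ of the parameter.

**Lemma 5.** If the oracle respects $(w,u)$ and $\mu=\operatorname{avg}w\ge\tau$, then $\mathrm E[\hat m]=O(1/\mu)$ and $\mathrm E[\hat m^{-2}]\le21\mu^2$. Step 1 has expected cost $O(\Phi(\operatorname{avg}u/\mu))$.

*Proof.* See Appendix B. The proof does not use the special form (2). ∎

The next lemma shows that the near points carry about an $\varepsilon$ fraction of the density, and that the pivot orders the far points well enough.

**Lemma 6.** (a) For a $c$-approximate oracle, $\mathrm E[\operatorname{avg}w_{\rm near}\mid\hat m]\le6\varepsilon/\hat m$.

(b) The answers in Step 5 respect $(w_{\rm far},u_3)$.

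*Proof.* (a) Condition on $m=\hat m/\varepsilon$. For $0<t\le\mu$, let $B$ be the smallest closed ball around $y$ with $\operatorname{avg}(w\mathbf 1_B)\ge t$. If Step 3 returns a point of $B$, then $\operatorname{avg}w_{\rm near}<t$. A cascade that returns no point of $B$ has $Z(w\mathbf 1_B)=0$. By Lemma 4 and Chebyshev's inequality, this has probability at most $3/(mt)$. The two cascades are independent, so
$$\mathrm E[\operatorname{avg}w_{\rm near}\mid\hat m]\le\int_0^\infty\min\{1,9/(mt)^2\}\,dt=6/m.$$

(b) Suppose that $x$ is returned and $x'$ is omitted. If $r_{x'}<r_a$, then $w_{\rm far}(x')=0$. Otherwise
$$r_x\le D(x,a)+r_a\le D(x',a)+r_a\le r_{x'}+2r_a\le3r_{x'},$$
and so $w_{\rm far}(x')\le K(r_x/3)$. ∎

**Theorem 7.** Let $c\in[1,\infty]$ and $c_*=\min\{c,3\}$. Algorithm 2, run with $\varepsilon/20$ in place of $\varepsilon$, is unbiased for every oracle and every query. If the oracle is $c$-approximate and $\mu\ge\tau$, its variance is at most $\varepsilon^2\mu^2$, and its expected cost is
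$$O\left(\Gamma+\frac{L}{\log(2+L/\Gamma)}\right),\qquad\text{where}\quad \Gamma=\frac{\mu_c}{\varepsilon\mu}+\frac{\mu_{c_*}}{\varepsilon^2\mu}\le\frac{2\kappa_c}{\varepsilon}+\frac{2\kappa_{c_*}}{\varepsilon^2}.$$
It uses $O(L)$ indices, holding $O(N)$ points in total in expectation. For $c>3$ it also uses the table above. All implied constants are absolute.

*Proof.* We analyze the algorithm with parameter $\varepsilon$. Condition on $\hat m$, and on $a$ if $c>3$. By Lemma 4(a), the output has conditional mean $\mu$. Hence it is unbiased, and its variance is the expectation of its conditional variance. Since $\hat m<2/\tau$, all cascades are large enough for Lemma 4(b). Lemma 5 gives $\mathrm E[1/\hat m]\le5\mu$.

For $c\le3$, the variance is at most $3\mu\varepsilon^2\,\mathrm E[1/\hat m]\le15\varepsilon^2\mu^2$.

For $c>3$, the estimates $Z_1$ and $Z_2$ are conditionally independent. By Lemma 6(b), the preceding bound applies to the contribution of $Z_2$. By Lemma 6(a), $Z_1$ contributes at most
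$$\mathrm E\left[\frac{3\varepsilon}{\hat m}\operatorname{avg}w_{\rm near}\right]\le18\varepsilon^2\,\mathrm E[\hat m^{-2}]\le378\varepsilon^2\mu^2.$$
In both cases the variance is below $(20\varepsilon)^2\mu^2$.

For the cost, we use Lemma 4(c), Lemma 5, and the concavity of $\Phi$. Steps 1, 3, and 4 cost $O(\Phi(\mu_c/(\varepsilon\mu)))$ in expectation. Step 2 or Step 5, whichever is run, costs $O(\Phi(\mu_{c_*}/(\varepsilon^2\mu)))$. Now apply (1) and Lemma 3. ∎

Step 2 is also valid for $c>3$. Used in that way, it needs no table and gives the theorem with $\Gamma=\mu_c/(\varepsilon^2\mu)$.

### 3.3 How approximate neighbors help random sampling

The ratio $\mu_c/\mu$ can be far below its worst-case value. In the power-law model studied by Karppa et al., at their choice of bandwidth, the $i$th nearest point has Gaussian weight $\exp(-i^\beta)$. Comparison with an integral gives $n\mu_c\le c^{2/\beta}(1+n\mu)$. Since $n\mu\ge1/e$, we get $\mu_c/\mu\le4c^{2/\beta}$, independently of $n$.

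A single cascade also strengthens their Lemma 7 directly.

**Corollary 8.** Let $K(r)=\exp(-r^p)$ and $\mu\ge\tau$. Let the oracle be $c$-approximate, and put $\gamma=c^{-p}$ and $m=\delta/(\varepsilon^2\tau)$. Suppose that a first call returns a set $A$ of $k$ points carrying at least a $1-\delta$ fraction of $\mu$. Then there is an unbiased estimator with variance at most $3\varepsilon^2\mu^2$ and expected cost
$$O\big(k+(\delta\mu)^\gamma m+\log(2+m)\big).$$

*Proof.* Compute the contribution of $A$ exactly. Estimate the average of $f=w\mathbf 1_{X\setminus A}$ with an independent cascade of size $\min\{n,\lceil m\rceil\}$ and parameter $m$. The variance is at most $3\delta\mu/m\le3\varepsilon^2\mu^2$. Outside $A$ we have $u=f^\gamma$, so Jensen's inequality gives $\Lambda\le k+m(\delta\mu)^\gamma$. Apply Lemma 4(c) and (1) with $L=\log(2\lceil m\rceil)$. ∎

At $c=\infty$ this is the bound $O(k+m)$ of DEANN. At $c=1$ and $\mu=\Theta(\tau)$, the sample term drops from $\delta/(\varepsilon^2\tau)$ to $O(\delta^2/\varepsilon^2)$.

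### 3.4 Optimality

For the lower bound, an algorithm may know the dataset completely and have an index on every subset. It learns about $y$ only through the operations of Definition 2.

**Theorem 9.** Let $c\in[1,\infty]$, $\varepsilon\le1/40$, and $\lambda=\log\kappa_3\ge1$. There are a dataset in $\ell_\infty$ and a $c$-approximate oracle for which the following holds. Any algorithm that attains relative error $\varepsilon$ with probability $2/3$ on every query with $\mu\ge\tau$ has, on some such query, expected cost
$$\Omega\left(\frac{\kappa_c}{\varepsilon}+\frac{\kappa_{c_*}}{\varepsilon^2}+\frac{\lambda}{\log(2+\varepsilon^2\lambda)}\right).$$

*Proof.* See Appendix C. ∎

For every kernel with $\kappa_3\ge2$, the worst-case cost in Theorem 7 is therefore optimal up to a constant factor and an additive $O(L)$. For the main kernels there is no additive gap.

**Corollary 10.** Fix $p>0$ and $c\in[1,\infty]$. For $K(r)=\exp(-r^p)$ and sufficiently small $\varepsilon$ and $\tau$, the optimal worst-case expected cost is as listed in Section 1.1.

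*Proof.* Chebyshev's inequality turns Theorem 7, applied with $\varepsilon/2$, into the guarantee of Theorem 9. Here $\lambda=(1-3^{-p})\log(1/\tau)$ and $L=O(\log(1/\tau)+\log(1/\varepsilon))$. If $c>1$, then $L=O(\kappa_{c_*}/\varepsilon^2)$. If $c=1$, then $\Gamma=\Theta(\varepsilon^{-2})$, and the term $\log(1/\varepsilon)$ in $L$ adds only $O(\log(1/\varepsilon))$ to $\Phi(\Gamma)$. In both cases the bounds agree. ∎

## 4 Implementation with concrete search structures

**Running time.** Standard ANN structures return one point, may fail, and take longer on larger sets. The next theorem accounts for all three issues. The resulting exponent is the maximum of the ANN exponent and $1-c^{-p}$, rather than their sum. Here $\tilde O$ hides polylogarithmic factors and factors polynomial in the dimension, including the time for one distance evaluation.

**Theorem 11.** Suppose that a metric space has a $c$-ANN structure with success probability $2/3$ that uses space $\tilde O(s^\sigma)$ and query time $\tilde O(s^\rho)$ on $s$ points, where $c<\infty$ and $0\le\rho<1\le\sigma$. Then the kernel $\exp(-r^p)$ has an unbiased estimator with expected space $\tilde O((\varepsilon^{-2}\tau^{-1})^\sigma)$. If $\mu\ge\tau$, then with probability at least $2/3$ it attains relative error $\varepsilon$ in time
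$$\tilde O\left(\varepsilon^{-2}\tau^{-\max\{\rho,\,1-c^{-p}\}}\right).$$

*Proof.* See Appendix D. ∎

For example, let $q>2$ and $0<\eta\le1/2$. Kush et al. (2021, Theorem 2) solve fixed-radius near neighbor search in $\ell_q$ with $c=O(q/\eta)$, $\rho=\eta$, and $\sigma=1+\eta$. The reduction of Har-Peled et al. (2012) converts this to nearest neighbor search, with polylogarithmic overhead and a constant-factor loss in $c$. For fixed $p$, we obtain query exponent $1-\Omega((\eta/q)^p)$ and space exponent $1+\eta$ for the kernel $\exp(-\|x-y\|_q^p)$.

**Inner product search.** Zharkov et al. (2026) estimate the attention vector
$$\sum_xe^{\langle x,y\rangle}v_x\Big/\sum_xe^{\langle x,y\rangle}$$
to error $\varepsilon\max_x\|v_x\|_2$ with probability $2/3$. Their oracle returns the keys with the largest inner products. Say that an oracle has *error $\Delta$* if no omitted inner product exceeds a returned one by more than $\Delta$.

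**Corollary 12.** Given an oracle with error $\Delta$, attention can be estimated with $O(\log n)$ indices and expected cost $O(\Phi(e^\Delta/\varepsilon^2))$, where $L=\log(2n)$.

*Proof.* Scale the values so that $\max_x\|v_x\|_2=1$. Retrieve one key $x^*$ from a separate index on $X$. Put $w(x)=e^{\langle x-x^*,y\rangle-\Delta}$ and $u=e^\Delta w$. Then $w\le1$, the oracle respects $(w,u)$, and $\mu=\operatorname{avg}w\ge\tau:=e^{-\Delta}/n$.

Run Steps 1 and 2 of Algorithm 2. By Lemmas 4 and 5, the cost is as claimed, and both $Z(w)$ and $Z(wv)$ have mean squared error at most $15\varepsilon^2\mu^2$. With probability at least $0.7$, both errors are at most $10\varepsilon\mu$. For $\varepsilon\le1/20$, the ratio $Z(wv)/Z(w)$ then has error at most $40\varepsilon$. Rescale $\varepsilon$. ∎

This answers their question on approximate oracles in the case of additive error. For $\Delta=0$ and constant $\varepsilon$, the cost is $O(\log n/\log\log n)$, which meets their lower bound.

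## A Proof of Lemma 4

**(a)** Let $\mathcal F_j$ be generated by $X_0,\dots,X_j$ and the random bits of their indices. The calls made at level $j$ depend only on answers at levels at most $j$. Hence the event $J(x)\le j$ is $\mathcal F_j$-measurable. Define
$$M_j(x)=\begin{cases}1/s_{J(x)}&\text{if }J(x)<j,\\ \mathbf 1[x\in X_j]/s_j&\text{otherwise.}\end{cases}$$
Then $\mathrm E[M_0(x)]=1/n$ and $Z(f)=\sum_xM_H(x)f(x)$.

The increment $M_{j+1}(x)-M_j(x)$ is zero unless $x\in X_j$ and $J(x)>j$. In that case it is $\pm1/s_j$, according to whether $x$ enters $X_{j+1}$. Given $\mathcal F_j$, these signs are fair and independent. So $M_j(x)$ is a martingale, which proves (a).

**(b)** We claim that if $j<H$, $x\in X_j$, and $w(x)>s_j/m$, then $J(x)\le j$. Suppose not, and consider an invocation Search$(i,\ell)$ with $\ell>1$ and $i\le j<i+\ell$. Since $x\in X_i$, it returns some $x'\ne x$, and
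$$u(x')\ge w(x)>s_j/m\ge s_{i+\ell-1}/m.$$
Every such invocation therefore recurses, and Search$(j,1)$ is reached. Its last answer omits $x$, so it contains a point $x'$ with $u(x')\le s_j/m<w(x)$. This contradicts the assumption on the oracle and proves the claim.

The initial sum $\sum_xM_0(x)f(x)$ has variance
$$\frac{1-s_0/n}{s_0}\operatorname{avg}|f|^2\le\frac{\operatorname{avg}|f|}{m},$$
because $|f|\le1$ and either $s_0=n$ or $s_0\ge m$. The increments are orthogonal to this sum and to each other. By the claim, they contribute
$$\sum_x\sum_{j<H}\frac{|f(x)|^2}{s_j^2}\Pr[x\in X_j,\ J(x)>j]\le\sum_{x:w(x)>0}\frac{|f(x)|^2}{n}\sum_{j<H:\ s_j\ge mw(x)}\frac1{s_j}.$$
The inner sum is geometric and at most $2/(mw(x))$. Since $|f|\le w$, the increments contribute at most $2\operatorname{avg}|f|/m$.

**(c)** For $a\ge1$, let $T(a)$ count the pairs $(j,x)$ with $x\in X_j$ and $s_j<amu(x)$. Summing a geometric series for each $x$ gives
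$$\mathrm E[T(a)]\le\sum_x\frac{2\min\{s_0,amu(x)\}}n\le2a\Lambda.$$

Let $Y_j$ count the points of $X_j$ with $u(x)>s_j/m$. If Search$(j,1)$ requests $k\ge2$ points, its previous answer consisted of $k/2$ such points. It therefore costs at most $1+4Y_j$. Moreover, $\sum_jY_j\le T(1)$.

Every other invocation costs $1$, and the number of invocations is one plus twice the number that recurse. For each length $\ell$, at most $\min\{H/\ell,T(2^\ell)\}$ invocations recurse. Fix $b\ge1$. The lengths $\ell\le b$ contribute at most $2^{b+2}\Lambda$ to this count in expectation. The lengths $\ell>b$ are powers of two, so they contribute at most $2H/b\le4L/b$. Scanning $X_H$ has expected cost at most $1/2$. The expected total is thus $O(2^b(1+\Lambda)+L/b)$ for every $b\ge1$.

Finally, increasing $m$ lowers all thresholds. Every recursion still takes place, and no loop ends earlier. ∎

## B Proof of Lemma 5

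All sums over $m$ run over powers of two. Each estimate $Z(w)$ is nonnegative with mean $\mu$. Stopping at $m<1/\mu$ requires three of the five estimates to be at least $1/m$. By Markov's inequality, this has probability at most $10(m\mu)^3$. Hence
$$\mathrm E[\hat m^{-2}]\le\mu^2+\sum_{m<1/\mu}10m\mu^3\le21\mu^2.$$

Let $m^*$ be the least power of two that is at least $2/\mu$. For $m^*\le m<1/\tau$, Lemma 4(b) and Chebyshev's inequality give
$$\Pr[Z(w)<1/m]\le\Pr[Z(w)<\mu/2]\le12/(m\mu).$$
Fix one of the five cascades. Let $E_m$ be the event that at least two of the *other four* estimates at parameter $m$ are below $1/m$. Then $\Pr[E_m]=O((m\mu)^{-2})$, the event $E_m$ is independent of the fixed cascade, and $\hat m\ge2m$ implies $E_m$. In particular,
$$\mathrm E[\hat m]\le m^*+\sum_{m^*\le m<1/\tau}2m\Pr[E_m]=O(1/\mu).$$

Let $C(m)$ be the cost of querying the fixed cascade with parameter $m$. Answers are reused and the set of calls grows with $m$, so Step 1 spends at most $C(\hat m)$ on this cascade. By independence and Lemma 4(c),
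$$\begin{aligned}\mathrm E[C(\hat m)]&\le\mathrm E[C(m^*)]+\sum_{m^*\le m<1/\tau}\Pr[E_m]\,\mathrm E[C(2m)]\\&=O\big(\Phi(\operatorname{avg}u/\mu)\big)\Big(1+\sum_{m\ge m^*}\frac1{m\mu}\Big).\end{aligned}$$
The last sum is at most $1$. ∎

## C Proof of Theorem 9

We need a standard sampling bound, which we prove for completeness. For $z\in\{0,1\}^t$, let $F(z)=\sum_iB^{z_i}$.

**Lemma 13.** Let $B\ge2$, $\varepsilon\le1/40$, and $t=\lceil200B/\varepsilon^2\rceil$. Suppose that an algorithm approximates $F(z)$ to relative error $\varepsilon$ with probability $2/3$ for every $z$. Then it reads $\Omega(B/\varepsilon^2)$ bits in expectation when the bits are independent with mean $1/B$.

*Proof.* Compare the bit means $\pi_0=1/B$ and $\pi_1=(1+20\varepsilon)/B\le3/4$. Under $\pi_0$, the mean of $F/t$ is $g=2-1/B$. Under $\pi_1$, it is at least $g+10\varepsilon$. In both cases the variance is at most $2B/t\le\varepsilon^2/100$.

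Hence, with probability at least $2/3-0.01$, the output divided by $t$ is at most $(g+\varepsilon)(1+\varepsilon)\le g+4\varepsilon$ under $\pi_0$. With the same probability, it is at least $(g+9\varepsilon)(1-\varepsilon)\ge g+6\varepsilon$ under $\pi_1$. The two transcript distributions thus have total variation distance at least $0.3$. By Pinsker's inequality, their relative entropy is $\Omega(1)$.

By the chain rule, this relative entropy is at most the expected number of reads under $\pi_0$ times
$$\frac{(\pi_1-\pi_0)^2}{\pi_1(1-\pi_1)}\le\frac{1600\varepsilon^2}B.\qquad∎$$

**The datasets.** Let $x_i\in\ell_\infty^n$ have coordinate $i$ equal to $0$ and all other coordinates equal to $R$. Suppose that nonnegative numbers $r_1,\dots,r_n$ satisfy $|r_i-r_j|\le R\le r_i+r_j$ for $i\ne j$. Then the query $y=(r_1,\dots,r_n)$ has $\|y-x_i\|_\infty=r_i$. In particular, $R=2r/3$ permits all distance vectors in $[r/3,r]^n$.

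The *trivial oracle* returns the points of $S$ with the lowest indices. With it, an algorithm learns at most one $r_i$ per unit of cost, and nothing else. We use it only on queries where it is $c$-approximate, and let the oracle be exact on all other queries. In each construction below, all distances are at most some $r$ with $K(r)\ge\tau$, so $\mu\ge\tau$. It suffices to prove each term of the bound separately.

**The bound $\Omega(\varepsilon^{-2})$.** Let $r$ attain $\kappa_3\ge2$, and choose $r'\in[r/3,r]$ with $K(r')=2K(r)$. Take $B=2$ and $n=t$. Put $r_i=r'$ if $z_i=1$, and $r_i=r$ otherwise. Then $\mu=K(r)F(z)/t$.

Use the exact oracle, with ties broken by index. We simulate a request for $k$ points by scanning $S$ in order until $k$ ones have been seen or $S$ is exhausted. Each unit of cost uncovers at most one new bit equal to one. On uniformly random bits, the expected number of distinct bits read is twice the expected number of ones among them. It is therefore at most twice the expected cost, and Lemma 13 gives the bound.

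This also proves the first term of the theorem when $\kappa_c<2$, and the second when $\kappa_{c_*}<2$.

**The first term, for $\kappa_c\ge2$.** Let $r$ attain $\kappa_c$. Take $R=r$ and $n=\lfloor(\kappa_c-1)/(4\varepsilon)\rfloor$. Let $y_0$ have all distances equal to $r$, and let $y_i$ differ from it only in having $r_i=r/c$. The trivial oracle is $c$-approximate on these queries.

The density at $y_i$ is at least $1+4\varepsilon$ times that at $y_0$, so no output is correct for both. With the same random bits, the two runs coincide until $r_i$ is read. Hence the run on $y_0$ reads each $r_i$ with probability at least $1/3$. Its expected cost is at least $n/3=\Omega(\kappa_c/\varepsilon)$.

**The second term, for $\kappa_{c_*}\ge2$.** Let $r$ attain $B=\kappa_{c_*}$, and take $R=2r/3$ and $n=t$. Put $r_i=r/c_*$ if $z_i=1$, and $r_i=r$ otherwise. The trivial oracle is $c$-approximate, and $\mu=K(r)F(z)/t$. Lemma 13 gives $\Omega(\kappa_{c_*}/\varepsilon^2)$.

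**The third term.** Put $\zeta=\varepsilon^2\lambda$. If $\zeta$ is below a large absolute constant, the term is $O(\varepsilon^{-2})$ and is already covered. Otherwise let $B=\lfloor\zeta/(400\log\zeta)\rfloor\ge2$. Then $t\log B\le\lambda$, that is, $B^t\le\kappa_3$.

Let $r$ attain $\kappa_3$, and take $R=2r/3$. By continuity there are radii $d_0>\dots>d_t$ in $[r/3,r]$ with $K(d_j)=B^jK(r)$. Split the dataset into $t$ consecutive groups, the $i$th of size $B^i$. Place group $i$ at distance $d_{t-i+z_i}$ from the query.

For every $z$, the distances are nondecreasing in the index, so the trivial oracle is exact. Each distance reveals one bit of $z$, and $n\mu=K(r)B^tF(z)$. Lemma 13 gives $\Omega(B/\varepsilon^2)=\Omega(\lambda/\log\zeta)$. ∎

## D Proof of Theorem 11

**Building the oracle.** Arrange a set $S$ of $s$ points in a balanced binary tree, and build the given structure at every node. To answer a request, maintain a partition of the unreported points into tree nodes, starting with the root. Each node in the partition supplies one candidate from its structure. Report the closest candidate $x$, and replace its node by the subtrees hanging off the path from that node to $x$. Repeat this $\min\{k,s\}$ times.

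If all structures succeed on $y$, each reported point is a $c$-approximate nearest neighbor among the points not yet reported. The oracle is then $c$-approximate. At depth $i$ it queries at most $\min\{2^i,k\}$ nodes, each of size $O(s/2^i)$. A call therefore takes time $\tilde O(1+k^{1-\rho}s^\rho)$.

We use this oracle in Steps 1 and 2 of Algorithm 2, whatever the value of $c$. The estimate is unbiased by Lemma 4(a). The expected number of tree nodes is $O(N)$. Keep $O(\log(2N))$ independent copies of each structure, and take their best answer. Then all nodes succeed on $y$ with probability at least $0.99$, and the expected space is $\tilde O(N^\sigma)$.

For the analysis, replace each failed answer by an exact nearest neighbor. This gives a $c$-approximate oracle whose run agrees with the real one with probability at least $0.99$.

**Time for one cascade.** Put $\gamma=c^{-p}$, $\beta=\min\{\gamma,1-\rho\}$, and $\theta_j=s_j/m$. Let $g_j$ be the fraction of points of $X$ with $u(x)=w(x)^\gamma>\theta_j$. By Appendix A, each request at level $j$ has size at most $1+2Y_j$, where $\mathrm E[Y_j]=s_jg_j$. By Hölder's inequality, the expected time at level $j$ is
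$$\tilde O\big(1+s_j^\rho+s_jg_j^{1-\rho}\big).$$
If $\theta_j\ge1$, then $g_j=0$. Otherwise Markov's inequality gives $g_j\le\mu\theta_j^{-1/\gamma}$, and so
$$s_jg_j^{1-\rho}\le m\theta_jg_j^\beta\le m\mu^\beta\theta_j^{1-\beta/\gamma}\le m\mu^\beta.$$
One query to a cascade therefore takes expected time $\tilde O(N^\rho+m\mu^\beta)$.

**Total time.** In Step 1, sum this bound over $m\le m^*$, and weight the later rounds by $\Pr[E_m]$ as in Appendix B. This gives $\tilde O(N^\rho+\mu^{\beta-1})$. Since $\mathrm E[\hat m]=O(1/\mu)$, Step 2 takes expected time $\tilde O(N^\rho+\varepsilon^{-2}\mu^{\beta-1})$. Both bounds are $\tilde O(\varepsilon^{-2}\tau^{-(1-\beta)})$, and $1-\beta=\max\{\rho,1-c^{-p}\}$.

Rescale $\varepsilon$ by a constant. By Chebyshev's and Markov's inequalities, the error bound and the time bound then each fail with probability at most $0.1$. Adding the probability $0.01$ that a structure fails proves the theorem. ∎
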